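\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}

\title{Curve pattern search with projections in smooth strictly convex norms
needs order $n^{3/2}$ fixed directions in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how much projection-based curve pattern search depends on the projection being Euclidean. Jia, Lapucci and Mansueto showed that the Euclidean projection arcs of the $2n$ coordinate directions lead to a stationary point on every smooth convex body in $\R^n$. We let the projection be taken in any smooth, strictly convex norm; projecting onto the unit ball of that norm is then just a rescaling. The directions may be tailored to the norm, but they are fixed before the objective is given. We prove that $2n$ directions are always necessary for convergence, and that they suffice exactly when the norm is orthant-monotonic in some basis. For the worst norm, the number of directions required is of order $n^{3/2}$, with matching upper and lower bounds. We also quantify the loss caused by smaller sets. For linear objectives on the unit ball, starting from its center, the best $m\ge 2n$ directions guarantee a fraction of the optimal decrease which, for the worst norm, is of order $\min\{1,m/n^{3/2}\}$. No strictly monotone stepsize rule does better. Finally, we determine the order of the number of directions for a convex quartic constraint, where it is $n^{5/4}$, and for the Schatten $p$-norms with $1<p<\infty$, up to a logarithmic factor when $p<2$.
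\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C30, 52A21, 46B07

\section{Introduction}
\label{sec:intro}

We are concerned with the problem
\begin{equation}
\label{eq:P}
\begin{aligned}
\min\ & f(x)\\ \text{s.t. }& x\in C,
\end{aligned}
\end{equation}
where $C\subset\R^n$, $n\ge2$, is a \emph{smooth body}: a compact convex set with nonempty interior and a unique supporting hyperplane at each boundary point. The function $f$ is continuously differentiable, but only its values at feasible points are available.

Direct search methods (see \cite{survey} for a survey) usually handle a curved boundary in one of two ways. The first is to rebuild the directions at each iterate from the local geometry of $C$, as done by Lucidi, Sciandrone and Tseng \cite{LST} and, recently, by Greenstein and Hallak \cite{GH}. The second is to combine the Euclidean projection with a dense sequence of directions \cite{GSL,CKR}, a device also used to construct interpolation models \cite{HR}.

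Jia, Lapucci and Mansueto \cite{JLM} found that neither is needed on smooth bodies. The Euclidean projections of $\pm e_1,\dots,\pm e_n$ onto any halfspace through the origin positively span that halfspace \cite[Prop.~3.5]{JLM}. Consequently, a pattern search along the projection arcs of these $2n$ fixed directions has a stationary accumulation point \cite[Prop.~4.4]{JLM}.

The price is one projection for each infeasible trial point. On the Euclidean balls used in most of the experiments of \cite{JLM}, this is a rescaling. Already for an ellipsoid, those experiments call a convex solver, at a significant cost. There is a natural way to avoid this cost. If $C$ is the unit ball of a norm $\|\cdot\|$, the rescaling $z\mapsto z/\max\{1,\|z\|\}$ is still a nearest-point map, provided that distances are measured in that norm. Radial maps of this kind successfully replace the Euclidean projection in first-order and online methods \cite{Renegar,Mhammedi}. One may therefore hope that the result of \cite{JLM} extends to other norms, perhaps after a change of basis or with a few more directions.

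The main contribution of this paper is to determine how far such an extension can go. For a smooth, strictly convex norm with unit ball $K$, let $N(K)$ be the least number of fixed directions for which the method of \cite{JLM}, with projections in that norm, keeps its convergence guarantee. We prove the following results.
\begin{itemize}
\item We always have $N(K)\ge 2n$. Equality holds exactly when the norm is orthant-monotonic in some basis (Propositions \ref{prop:2n} and \ref{prop:equiv}).
\item The largest value of $N(K)$ in dimension $n$ is of order $n^{3/2}$ (Proposition \ref{prop:main}).
\item Far below this threshold, the method may achieve almost nothing. Consider linear objectives on $C=K$, starting from the origin. For the worst norm, the best set of $m\ge 2n$ directions guarantees a fraction of order $\min\{1,m/n^{3/2}\}$ of the optimal decrease. The limitation applies to every sequence of strictly improving steps along the arcs (Propositions \ref{prop:linear} and \ref{prop:main}).
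\item For a suitable $2n\times n$ matrix $Z$ and $2\le p<\infty$, the norm $\|Zx\|_p$ has $N(K)$ of order $n^{3/2-1/p}$. For the Schatten $p$-norm of $r\times r$ matrices, $1<p<\infty$, the order is $r^{2+|1/2-1/p|}$, up to a factor $\log r$ when $p<2$ (Propositions \ref{prop:sections} and \ref{prop:schatten}).
\end{itemize}
The lower bounds allow the directions to be chosen with full knowledge of the norm and of the feasible set. They do not concern directions generated adaptively from function values. We know of no earlier lower bound for this problem other than the $n+1$ vectors needed to positively span $\R^n$.

Several ingredients come from convex geometry. Orthant-monotonic norms were introduced by Gries \cite{Gries}. Our two families of examples are classical examples of spaces without good unconditional bases \cite{FKP,GL}; that theory corresponds to sets of directions made of one basis and its negative (see Remark \ref{rem:uncond}), while we must handle arbitrary and much larger sets. We estimate the volume of an intersection of slabs in the spirit of Gluskin \cite{Gluskin} and of Ball and Pajor \cite{BP}. Bezdek and Litvak \cite{BL} combined such an estimate with the Santal\'o inequality to bound the vertex index of a convex body. The exponent $3/2$ also appears there, but for a different quantity: the vertex index of the Euclidean ball is of order $n^{3/2}$, whereas $N(K)=2n$ for that ball. Our upper bound is related to the hyperplane tessellations used in one-bit sensing \cite{JLBB}.

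We proceed as follows. Section \ref{sec:proj} collects the properties of projections that we need. Section \ref{sec:arcs} introduces complete sets of directions and describes those of size $2n$. In Section \ref{sec:alg} we show that completeness is equivalent to convergence, and we compute the limit value of the method on linear problems. Section \ref{sec:bounds} contains the upper and lower bounds, and Section \ref{sec:concl} some closing comments.

\section{Characterization of the projection operator}
\label{sec:proj}

We write $|\cdot|$ for the Euclidean norm, $\#D$ for the cardinality of $D$, and $\cone(D)$ for its positive span, with $\cone(\emptyset)=\{0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants; in particular, these never depend on $n$, $m$ or $p$. The tangent cone $T_C(x)$ is the closure of $\bigcup_{t>0}(C-x)/t$. For a smooth body, it is $\R^n$ at interior points and a halfspace at boundary points. A point $x\in C$ is \emph{stationary} for \eqref{eq:P} if $\nabla f(x)^Tv\ge0$ for all $v\in T_C(x)$.

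Throughout the paper, $\|\cdot\|$ is a norm on $\R^n$, with unit ball $K$, such that:
\begin{enumerate}
\item[(n1)] the norm is differentiable at every $x\ne0$;
\item[(n2)] the boundary $\partial K$ contains no nontrivial segment.
\end{enumerate}
In particular, $K$ is a smooth body. The dual norm is $\|w\|_*=\max_{x\in K}w^Tx$, and its unit ball is $K^\circ$. Let $\nu(x)$ be the gradient of $\|\cdot\|$ at $x\neq0$. The map $\nu$ is continuous and invariant under positive scaling, with $\nu(x)^Tx=\|x\|$ and $\|\nu(x)\|_*=1$. Every vector of dual norm one equals $\nu(x)$ for some $x\in\partial K$, and by (n2) this $x$ is the only maximizer of $z\mapsto\nu(x)^Tz$ over $K$.

For a nonempty closed convex set $S$, let $\Pi_S(z)$ be the point of $S$ nearest to $z$ in the norm $\|\cdot\|$. It is unique by (n2), and hence continuous in $z$. Two cases are explicit:
\begin{align}
\label{eq:ball}
\Pi_K(z)&=\frac{z}{\max\{1,\|z\|\}},\\
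\label{eq:half}
\Pi_H(z)&=z-\max\{0,\nu(y)^Tz\}\,y
\qquad\text{for }H=\{v\mid \nu(y)^Tv\le0\},\ y\in\partial K.
\end{align}
Indeed, $\|z-v\|\ge\|z\|-1$ for $v\in K$ and $\|z-v\|\ge\nu(y)^Tz$ for $v\in H$. When $z$ lies outside the set, the points above attain these bounds. Note that every halfspace with the origin on its boundary has the form in \eqref{eq:half}, and that $H=T_K(y)$.

The initial velocity of a projection arc is given by the same formula as in the Euclidean case \cite[Lemma 3.4]{JLM}.

\begin{lemma}
\label{lem:velocity}
Let $x\in C$ and $d\in\R^n$. The curve $\gamma(t)=\Pi_C(x+td)$, $t\ge0$, has right derivative $\gamma'(0)=\Pi_{T_C(x)}(d)$.
\end{lemma}
\begin{proof}
The vector $v_t=(\gamma(t)-x)/t$ is the projection of $d$ onto $(C-x)/t$. As $t$ decreases to $0$ these sets increase, and their union is dense in $T_C(x)$. Thus $\|d-v_t\|$ tends to the distance from $d$ to $T_C(x)$. It follows that $v_t$ is bounded and that all its cluster points equal $\Pi_{T_C(x)}(d)$.
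\end{proof}

\section{Searching along non-Euclidean arcs}
\label{sec:arcs}

From now on, $D$ is a finite set of nonzero vectors, and for $w\in\R^n$ we let
$$D_w=\{d\in D\mid w^Td>0\}.$$
The property we need is that each point of $\partial K$ be a nonnegative combination of the directions that point outward there.

\begin{definition}
\label{def:complete}
The set $D$ is \emph{complete} for the norm if $x\in\cone(D_{\nu(x)})$ for all $x\ne0$. We denote by $N(K)$ the least cardinality of a complete set.
\end{definition}

Proposition \ref{prop:equiv} will show that this agrees with the description of $N(K)$ in the introduction. We first check that completeness gives the spanning property on which the analysis of \cite{JLM} rests.

\begin{proposition}
\label{prop:span}
Let $D$ be complete. Then, for every smooth body $C$ and every $x\in C$,
\begin{equation}
\label{eq:span}
\cone(\{\Pi_{T_C(x)}(d)\mid d\in D\})=T_C(x).
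\end{equation}
\end{proposition}
\begin{proof}
Completeness implies $\cone(D)=\R^n$, which settles the case of interior points. At a boundary point we have $T_C(x)=H=\{v\mid a^Tv\le0\}$, where $a=\nu(y)$ for some $y\in\partial K$. The left-hand side of \eqref{eq:span} is clearly contained in $H$.

Let $a^Tv=0$. By the continuity of $\nu$, for small $t>0$ every $d\in D$ with $a^Td<0$ also satisfies $\nu(y+tv)^Td<0$. Completeness then gives
$$y+tv=\sum_{d\in D:\ a^Td\ge0}\beta_d\,d,\qquad\beta_d\ge0.$$
By \eqref{eq:half}, the linear map $z\mapsto z-(a^Tz)y$ agrees with $\Pi_H$ on all the directions in this sum. Applying it to both sides, we get $tv=\sum_d\beta_d\Pi_H(d)$. Hence the left-hand side of \eqref{eq:span} contains the hyperplane $\partial H$. It also contains an interior vector of $H$, since some $d\in D$ has $a^Td<0$, and then $\Pi_H(d)=d$. It is therefore equal to $H$.
\end{proof}

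We can now identify the norms for which $2n$ directions are enough. The norm is \emph{orthant-monotonic} in a basis $v_1,\dots,v_n$ if
$$\Big\|\sum_i s_iv_i\Big\|\le\Big\|\sum_i t_iv_i\Big\|\qquad\text{whenever } s_it_i\ge0\text{ and }|s_i|\le|t_i|\text{ for all }i.$$

\begin{proposition}
\label{prop:2n}
Every complete set has at least $2n$ elements. A set of $2n$ elements is complete if and only if, after a positive rescaling of each element, it has the form $\{\pm v_1,\dots,\pm v_n\}$ for a basis in which the norm is orthant-monotonic.
\end{proposition}
\begin{proof}
Let $D$ be complete, and call $w$ generic if $w^Td\ne0$ for all $d\in D$. For generic $w$, the set
$$\{x\ne0\mid(\nu(x)^Td)(w^Td)>0\ \text{ for all }d\in D\}$$
is open, nonempty and contained in $\cone(D_w)$. Hence $\#D_w\ge n$, and $\#D=\#D_w+\#D_{-w}\ge2n$.

Suppose that $\#D=2n$, so that $\#D_w=n$ for all generic $w$. Given $d\in D$, choose $w_0$ orthogonal to $d$ and to no element of $D$ outside the line $\R d$. For small $\eta>0$, the vectors $w_0\pm\eta d$ are generic and give the same sign to each element of $D$ outside that line. The two rays of $\R d$ therefore contain equally many elements of $D$. Since $D$ spans $\R^n$, it meets $n$ linearly independent lines. Thus, up to rescaling, $D=\{\pm v_1,\dots,\pm v_n\}$ for a basis.

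For a set of this form, completeness means that every $x=\sum_it_iv_i$ satisfies
\begin{equation}
\label{eq:signs}
t_i\,\nu(x)^Tv_i>0\qquad\text{whenever }t_i\ne0.
\end{equation}
Here $\nu(x)^Tv_i$ is the partial derivative of the norm with respect to $t_i$. If \eqref{eq:signs} holds, moving the coordinates toward zero one at a time never increases the norm, which is thus orthant-monotonic. Conversely, if the norm is orthant-monotonic, the convex function $h(s)=\|x+(s-t_i)v_i\|$ is minimized at $s=0$, and only there by (n2). For $t_i\ne0$ we obtain $t_ih'(t_i)\ge h(t_i)-h(0)>0$, which is \eqref{eq:signs}.
\end{proof}

\begin{remark}
The number $2n$ in \cite{JLM} is therefore optimal. It also suffices for the $\ell_p$-norms, $1<p<\infty$, with the coordinate directions, and for the ellipsoidal norms $(x^TAx)^{1/2}$, with an $A$-conjugate basis. It suffices for every norm on $\R^2$ satisfying (n1)--(n2) as well. Indeed, an Auerbach basis consists of unit vectors with $\|sv_1+tv_2\|\ge\max\{|s|,|t|\}$, so the norm is minimized at zero in each coordinate separately. These familiar examples give no sign of the obstruction found in Section \ref{sec:bounds}.
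\end{remark}

\section{The algorithmic scheme}
\label{sec:alg}

Algorithm \ref{alg:fsp} is the method of \cite{JLM}, with $D$ in place of the coordinate directions and with search curves induced by $\Pi_C$. The results below hold for all admissible parameters and for every rule that selects among the successful directions.

\begin{algorithm}[ht]
\caption{Pattern search along the projection arcs of $\|\cdot\|$}
\label{alg:fsp}
\begin{algorithmic}[1]
\REQUIRE $D$, $x^0\in C$, $\delta\in(0,1)$, $\sigma>0$, $\tau>1$, $\bar\alpha>0$, $\alpha_0=1$
\FOR{$k=0,1,\dots$}
\IF{some $d\in D$ satisfies $f(\Pi_C(x^k+\alpha_kd))\le f(x^k)-\sigma\alpha_k^2$}
\STATE for one such $d$, set $x^{k+1}=\Pi_C(x^k+\alpha_kd)$ and $\alpha_{k+1}=\max\{\bar\alpha,\tau\alpha_k\}$
\ELSE
\STATE set $x^{k+1}=x^k$ and $\alpha_{k+1}=\delta\alpha_k$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma adapts the argument of \cite[Sec.~4.2]{JLM}. It makes no assumption on $D$.

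\begin{lemma}
\label{lem:limit}
Every accumulation point $\bar x$ of the sequence generated by Algorithm \ref{alg:fsp} satisfies $\nabla f(\bar x)^T\Pi_{T_C(\bar x)}(d)\ge0$ for all $d\in D$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:velocity} and the chain rule, it is enough to find positive numbers $t_j\to0$ such that
\begin{equation}
\label{eq:fail}
f(\Pi_C(\bar x+t_jd))\ge f(\bar x)-\sigma t_j^2\qquad\text{for all }d\in D.
\end{equation}
If there are finitely many successful iterations, then $x^k=\bar x$ eventually, and the remaining stepsizes have this property.

Otherwise, let $k_1<k_2<\cdots$ be the successful iterations. Since $f$ is bounded on $C$, we have $\alpha_{k_i}\to0$. For large $i$ it follows that $\alpha_{k_{i-1}+1}=\bar\alpha$, so every stepsize $\bar\alpha\delta^j>\alpha_{k_i}$, $j\ge0$, has been rejected at the point $x^{k_i}$. Each iterate $x^k$ equals $x^{k_i}$ for the first $k_i\ge k$, so $\bar x$ is an accumulation point of $\{x^{k_i}\}$. Fixing $j$ and passing to the limit along a subsequence gives \eqref{eq:fail} with $t_j=\bar\alpha\delta^j$.
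\end{proof}

We now turn to the linear problems
\begin{equation}
\label{eq:lin}
C=K,\qquad f(x)=-w^Tx,\qquad x^0=0,
\end{equation}
with $w\ne0$, for which the optimal decrease is $\|w\|_*$. Define
$$\phi_D(w)=\max\{w^Tz\mid z\in K\cap\cone(D_w)\},\qquad
\rho(D)=\inf_{w\ne0}\frac{\phi_D(w)}{\|w\|_*}\in[0,1].$$
The following result shows that $\rho(D)$ is exactly the fraction of the optimal decrease that $D$ guarantees.

\begin{proposition}
\label{prop:linear}
Consider problem \eqref{eq:lin}.
\begin{enumerate}[(i)]
\item Let $x^{k+1}=\Pi_K(x^k+t_kd_k)$ with arbitrary $t_k\ge0$ and $d_k\in D$, and assume that $f(x^{k+1})<f(x^k)$ whenever $x^{k+1}\ne x^k$. Then $w^Tx^k\le\phi_D(w)$ for all $k$.
\item The iterates of Algorithm \ref{alg:fsp} satisfy $\lim_{k\to\infty}w^Tx^k=\phi_D(w)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We have $w^Tx^k\ge0$ for all $k$. By \eqref{eq:ball}, $x^{k+1}=(x^k+t_kd_k)/\mu_k$ with $\mu_k\ge1$. If $w^Td_k\le0$, then $w^Tx^{k+1}\le w^Tx^k/\mu_k\le w^Tx^k$. Every actual move thus uses a direction in $D_w$, and by induction $x^k\in K\cap\cone(D_w)$.

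(ii) The limit exists by monotonicity and lies in $[0,\phi_D(w)]$ by (i). We may therefore assume $D_w\ne\emptyset$. Let $\bar x$ be an accumulation point. By Lemma \ref{lem:limit}, $\bar x$ cannot be interior, and by \eqref{eq:half}
$$w^Td\le(w^T\bar x)\max\{0,\nu(\bar x)^Td\}\qquad\text{for all }d\in D.$$
For $d\in D_w$ both factors on the right must be positive, so $w^Td\le(w^T\bar x)\,\nu(\bar x)^Td$. By linearity, every $z\in K\cap\cone(D_w)$ satisfies
$$w^Tz\le(w^T\bar x)\,\nu(\bar x)^Tz\le w^T\bar x.$$
Hence $w^T\bar x\ge\phi_D(w)$.
\end{proof}

Part (i) covers exact line searches, extrapolation along the arcs and direction-specific stepsizes, as long as only strict improvements are accepted. We can now characterize convergence.

\begin{proposition}
\label{prop:equiv}
The following statements are equivalent:
\begin{enumerate}[(a)]
\item $D$ is complete;
\item \eqref{eq:span} holds at every point of every smooth body;
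\item for every problem \eqref{eq:P} and every $x^0\in C$, all accumulation points of Algorithm \ref{alg:fsp} are stationary;
\item for every problem \eqref{eq:lin}, Algorithm \ref{alg:fsp} has a stationary accumulation point;
\item $\rho(D)=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Proposition \ref{prop:span} gives (a)$\Rightarrow$(b), Lemma \ref{lem:limit} gives (b)$\Rightarrow$(c), and the compactness of $K$ gives (c)$\Rightarrow$(d). Stationary points of \eqref{eq:lin} are optimal, so Proposition \ref{prop:linear}(ii) gives (d)$\Rightarrow$(e). Finally, assume (e), and let $x\in\partial K$ and $w=\nu(x)$. Since $\phi_D(w)=\|w\|_*$, the set $\cone(D_w)$ contains a maximizer of $w^Tz$ over $K$. The only maximizer is $x$, which proves (a).
\end{proof}

\section{Bounds on the number of directions}
\label{sec:bounds}

In this section we estimate $N(K)$ together with
$$\rho_m(K)=\sup\{\rho(D)\mid\#D\le m\},$$
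the best guarantee available with $m$ directions. Both quantities are unchanged when an invertible linear map is applied to $K$, because the same map can be applied to $D$.

\subsection{An upper bound for every norm}

Let $\kappa(K)$ be the least $\kappa$ such that, in suitable linear coordinates,
\begin{equation}
\label{eq:kappa}
|x|\le\|x\|\le\kappa|x|\qquad\text{for all }x.
\end{equation}
John's theorem states that $\kappa(K)\le\sqrt n$ (see \cite{AGM}). Our directions will be obtained by discretizing $O(n)$ planes.

\begin{lemma}
\label{lem:wedge}
There is an absolute constant $c_1$ such that, for every $\theta\in(0,1]$, some set $D$ with $\#D\le c_1n/\theta$ has the following property: if $w\ne0$ and $w^Tz\ge\theta|w||z|$, then $z\in\cone(D_w)$.
\end{lemma}
\begin{proof}
For an $n\times2$ matrix $F$ with orthonormal columns, let $R_F$ be the set of $n\times2$ matrices $G$ such that all entries of $F^TG-I_2$ lie in $[-1/4,1/4]$. The standard Gaussian measure of $R_F$ is a number $\varepsilon_0>0$ independent of $F$ and $n$. Each $R_F$ is an intersection of eight halfspaces of $\R^{2n}$, and such intersections form a family of VC dimension $O(n)$ \cite{BEHW}. By the $\varepsilon$-net theorem \cite{HW,BEHW}, if a family of polyhedra has VC dimension $h$ and all its members have probability at least $\varepsilon_0$, then some set of $O(h\varepsilon_0^{-1}\log(2/\varepsilon_0))$ points meets every member. Hence there are matrices $G_1,\dots,G_\ell$, with $\ell\lesssim n$, such that every $R_F$ contains one of them.

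Let $U$ consist of $\lceil20/\theta\rceil$ equally spaced unit vectors of $\R^2$, and let $D$ be the set of nonzero vectors $G_iu$ with $i\le\ell$ and $u\in U$. Then $\#D\lesssim n/\theta$.

Assume by contradiction that $w\neq0$, $w^Tz\ge\theta|w||z|$ and $z\notin\cone(D_w)$. By Farkas' lemma there is $v$ such that $v^Tz>0$ and $v^Td\le0$ for all $d\in D_w$. The triangle inequality for angles gives
$$\angle(w,v)\le\angle(w,z)+\angle(z,v)<\arccos\theta+\frac\pi2\le\pi-\theta.$$
Choose $F$ whose range contains $w$ and $v$. Then
$$S=\{y\in\R^2\mid w^TFy>0,\ v^TFy>0\}$$
is an open sector of angle larger than $\theta$. Take $G_i\in R_F$ and set $M=F^TG_i$. The singular values of $M$ lie in $[1/2,3/2]$. The map $u\mapsto Mu/|Mu|$ is thus a diffeomorphism of the unit circle, with angular speed $|\det M|/|Mu|^2\le3$. The images of consecutive points of $U$ are separated by arcs of length at most $3\cdot2\pi\theta/20<\theta$, so $Mu\in S$ for some $u\in U$. For $d=G_iu$ we obtain $w^Td=w^TFMu>0$ and $v^Td=v^TFMu>0$, contradicting the choice of $v$.
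\end{proof}

\begin{proposition}
\label{prop:upper}
For every norm satisfying (n1)--(n2) and every $m\ge2n$,
$$N(K)\le c_1n\,\kappa(K),\qquad\rho_m(K)\ge\frac{m}{m+2c_1n\,\kappa(K)}.$$
\end{proposition}
\begin{proof}
Assume \eqref{eq:kappa} with $\kappa=\kappa(K)$, so that $|w|/\kappa\le\|w\|_*\le|w|$. For $x\ne0$ we have $|\nu(x)|\le\kappa$, and thus
$$\nu(x)^Tx=\|x\|\ge|x|\ge\kappa^{-1}|\nu(x)||x|.$$
The set of Lemma \ref{lem:wedge} with $\theta=1/\kappa$ is therefore complete.

Next, let $m\ge2c_1n$, and take the set of Lemma \ref{lem:wedge} with $\theta=c_1n/m\le1/2$. Given $w\ne0$, let $x$ maximize $w^Tx$ over $K$, and set $z=x+2\theta w/|w|$. Then $|z|\le2$ and $w^Tz\ge2\theta|w|$, so $z\in\cone(D_w)$. Moreover, $w^Tz\ge\|w\|_*$ and $\|z\|\le1+2\theta\kappa$. Using $z/\|z\|$ in the definition of $\phi_D(w)$, we get $\rho(D)\ge1/(1+2\theta\kappa)$, as claimed.

If $2n\le m<2c_1n$, take the coordinate directions. Then $w\in\cone(D_w)$, so $\phi_D(w)\ge|w|^2/\|w\|\ge\|w\|_*/\kappa$. This is enough, because $1/\kappa>m/(2c_1n\kappa)$.
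\end{proof}

\subsection{A lower bound by volume}

For $a\in\R^n$, consider the intersection of slabs
$$Y_a=\{y\in\R^n\mid|y^Td|\le|a^Td|\ \text{ for all }d\in D\}.$$
We first show that a good set of directions forces $Y_a$ to be small for every $a\in K^\circ$. We then show that, if there are few directions, $Y_a$ is large for a suitably drawn $a$.

\begin{lemma}
\label{lem:dom}
For all $a\in\R^n$ and $y\in Y_a$, we have $\rho(D)\,\|y\|_*\le2\|a\|_*$.
\end{lemma}
\begin{proof}
Let $y\neq 0$. By the triangle inequality, one of the vectors $a\pm y$, say $w$, has $\|w\|_*\ge\|y\|_*$. For every $d\in D$ we have $w^Td\le a^Td+|a^Td|$. If $d\in D_w$, this forces $a^Td>0$, and so $w^Td\le2a^Td$. The last inequality extends by linearity to $\cone(D_w)$. Hence $\rho(D)\|w\|_*\le\phi_D(w)\le2\|a\|_*$.
\end{proof}

A single very thin slab can make the volume of $Y_a$ negligible, so we need to control the probability that $|a^Td|$ is small at all scales. The next lemma obtains this from information at one scale, without leaving $K^\circ$.

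\begin{lemma}
\label{lem:smallball}
Let $b$ be a random vector in $K^\circ$, and let $\beta,\eta>0$ be such that
\begin{equation}
\label{eq:spread}
\Prob(|b^Td|\ge\beta)\ge\eta\qquad\text{whenever }|d|=1.
\end{equation}
Then there is a random vector $a$ in $K^\circ$ such that, with $\Lambda=2/(\beta\eta^2)$,
$$\Prob(|a^Td|\le t)\le\Lambda t\qquad\text{whenever }|d|=1\text{ and }t>0.$$
\end{lemma}
\begin{proof}
Let $b_1,b_2,\dots$ be copies of $b$ and let $\xi_1,\xi_2,\dots$ be uniform on $[-1,1]$, all independent. Set
$$a=\sum_{j\ge1}\frac{\xi_j\,b_j}{j(j+1)}.$$
The weights $1/(j(j+1))$ sum to one, and $K^\circ$ is compact, convex and symmetric, so $a\in K^\circ$.

Fix $d$ with $|d|=1$, and let $J$ be the first index with $|b_J^Td|\ge\beta$. This is a geometric variable with parameter at least $\eta$, so $\E[J(J+1)]\le2/\eta^2$. Condition on all the $b_j$, which determine $J$, and then on all the $\xi_j$ with $j\ne J$. The variable $a^Td$ becomes uniform on an interval of length at least $2\beta/(J(J+1))$. It therefore lies in $[-t,t]$ with conditional probability at most $tJ(J+1)/\beta$. Taking expectations completes the proof.
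\end{proof}

\begin{proposition}
\label{prop:volume}
Assume that some random vector $b$ in $K^\circ$ satisfies \eqref{eq:spread}. Then, for every $m\ge1$,
$$\rho_m(K)\le\frac{400\,m}{\beta\eta^2\,n^2\,\vol(K)^{1/n}}.$$
\end{proposition}
\begin{proof}
Let $\#D\le m$. We may assume that $\rho(D)>0$ and that $|d|=1$ for all $d\in D$. Take $a$ and $\Lambda$ from Lemma \ref{lem:smallball}, and set $s=n/(4\Lambda m)$.

Let $g$ be a standard Gaussian vector in $\R^n$, independent of $a$. By \v{S}id\'ak's inequality \cite{Sidak}, the centered Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures. Since $\Prob(|g_1|>u)\le e^{-u^2/2}$, for each value of $a$ we have
\begin{equation}
\label{eq:sidak}
\Prob_g(sg\in Y_a)\ge\exp\Big(-\sum_{d\in D}\psi\big(|a^Td|/s\big)\Big),
\qquad\psi(u)=-\log\big(1-e^{-u^2/2}\big).
\end{equation}
The function $\psi$ is a decreasing bijection of $(0,\infty)$ onto itself. Expanding the logarithm, we find
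$$\int_0^\infty\psi^{-1}(\lambda)\,d\lambda=\int_0^\infty\psi(u)\,du=\sqrt{\frac\pi2}\,\sum_{j\ge1}j^{-3/2}<4.$$
Consequently, for each $d\in D$,
$$\E\,\psi\big(|a^Td|/s\big)=\int_0^\infty\Prob\big(|a^Td|<s\,\psi^{-1}(\lambda)\big)\,d\lambda\le4\Lambda s=\frac nm.$$
We can thus fix a value $a\in K^\circ$ for which the sum in \eqref{eq:sidak} is at most $n$. The density of $sg$ is bounded by $(2\pi s^2)^{-n/2}$, so
$$\vol(Y_a)^{1/n}\ge\frac{\sqrt{2\pi}\,s}{e}\ge\frac{n}{5\Lambda m}.$$

On the other hand, Lemma \ref{lem:dom} gives $\rho(D)Y_a\subseteq2K^\circ$. By the Santal\'o inequality (see \cite{AGM}), $\vol(K)\vol(K^\circ)$ is at most the squared volume of the Euclidean unit ball, which is at most $(2\pi e/n)^n$. Therefore
$$\rho(D)\,\frac{n}{5\Lambda m}\le2\vol(K^\circ)^{1/n}\le\frac{4\pi e}{n\vol(K)^{1/n}}.$$
The claim follows from $\Lambda=2/(\beta\eta^2)$ and $40\pi e<400$.
\end{proof}

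\subsection{Norms that attain the upper bound}

By Kashin's theorem \cite{Kashin}, there is an absolute constant $c_0>0$ such that, for every $n$, some $2n\times n$ matrix $Z$ with orthonormal columns satisfies
\begin{equation}
\label{eq:kashin}
\|Zx\|_1\ge c_0\sqrt{2n}\,|x|\qquad\text{for all }x\in\R^n.
\end{equation}
We fix such a matrix. For $2\le p<\infty$, the norm $\|x\|=\|Zx\|_p$ inherits (n1)--(n2) from the $\ell_p$-norm.

\begin{proposition}
\label{prop:sections}
Let $2\le p<\infty$ and $K=\{x\in\R^n\mid\|Zx\|_p\le1\}$. Then, for all $m\ge2n$,
$$N(K)\asymp n^{3/2-1/p},\qquad\rho_m(K)\asymp\min\Big\{1,\frac{m}{n^{3/2-1/p}}\Big\}.$$
\end{proposition}
\begin{proof}
Since $(2n)^{1/p-1/2}|x|\le\|Zx\|_p\le|x|$, we have $\kappa(K)\le(2n)^{1/2-1/p}$. Proposition \ref{prop:upper} then gives the upper bound on $N(K)$ and the lower bound on $\rho_m(K)$.

For the reverse inequalities, let $b^T$ be a uniformly chosen row of $Z$. We have $|b^Tx|\le\|Zx\|_p$ for all $x$, so $b\in K^\circ$. If $|d|=1$, then $\E|b^Td|^2=1/(2n)$, and $\E|b^Td|\ge c_0/\sqrt{2n}$ by \eqref{eq:kashin}. The Paley--Zygmund inequality yields \eqref{eq:spread} with
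$$\beta=\frac{c_0}{2\sqrt{2n}},\qquad\eta=\frac{c_0^2}{4}.$$
By Vaaler's theorem \cite{Vaaler}, every section of $[-1,1]^{2n}$ by an $n$-dimensional linear subspace has volume at least $2^n$. Since $Z$ is a Euclidean isometry and $K\supseteq\{x\mid\|Zx\|_\infty\le(2n)^{-1/p}\}$, we get
$$\vol(K)^{1/n}\ge2(2n)^{-1/p}\ge n^{-1/p}.$$
Proposition \ref{prop:volume} now gives $\rho_m(K)\lesssim m/n^{3/2-1/p}$. For $m=N(K)$ the left-hand side is $1$ by Proposition \ref{prop:equiv}, so $N(K)\gtrsim n^{3/2-1/p}$.
\end{proof}

The main result of the paper follows.

\begin{proposition}
\label{prop:main}
Let $K$ range over the unit balls of the norms on $\R^n$ that satisfy (n1)--(n2). Then, for all $m\ge2n$,
$$\max_KN(K)\asymp n^{3/2},\qquad\inf_K\rho_m(K)\asymp\min\Big\{1,\frac{m}{n^{3/2}}\Big\}.$$
In each dimension, a single norm attains both orders for all such $m$.
\end{proposition}
\begin{proof}
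The bounds valid for every $K$ follow from Proposition \ref{prop:upper} and $\kappa(K)\le\sqrt n$. They are attained by the norm of Proposition \ref{prop:sections} with any finite $p\ge\max\{2,\log n\}$, since then $n^{1/p}\le e$.
\end{proof}

\begin{remark}
The case $p=4$ is a single convex quartic constraint, $\sum_{i=1}^{2n}(Zx)_i^4\le1$. On this set, the $2n$ coordinate directions suffice if trial points are projected in the Euclidean norm. If trial points are rescaled instead, order $n^{5/4}$ directions are needed. With any $O(n)$ directions, there is then a linear objective for which the search from the origin obtains only a fraction $O(n^{-1/4})$ of the optimal decrease.
\end{remark}

The matrix $Z$ comes from an existence theorem, but the same phenomenon occurs for explicit norms. We identify $\R^n$, $n=r^2$, with the real $r\times r$ matrices, $r\ge2$. Then $|\cdot|$ is the Frobenius norm, and we write $\langle\cdot,\cdot\rangle$ for its inner product. The Schatten norm $\|X\|_{S_p}$ is the $\ell_p$-norm of the singular values of $X$. For $1<p<\infty$ it satisfies (n1)--(n2), and its dual is $\|\cdot\|_{S_q}$ with $1/p+1/q=1$ (see \cite{BCL}).

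We use two standard estimates (see \cite{AGM}). First, a standard Gaussian $r\times r$ matrix $G$ has $\E\|G\|_{S_\infty}\le2\sqrt r$, so that
\begin{equation}
\label{eq:gauss}
\Prob\big(\|G\|_{S_\infty}\le4\sqrt r\big)\ge\tfrac12.
\end{equation}
Second, let $X=uv^T$, with $u,v$ independent and uniform on $\{-1,1\}^r$. For every matrix $M$ and every $s\ge2$,
\begin{equation}
\label{eq:chaos}
\E\langle X,M\rangle^2=|M|^2,\qquad\big(\E|\langle X,M\rangle|^s\big)^{1/s}\le s\,|M|.
\end{equation}
The inequality follows from Khintchine's inequality, with constant $\sqrt s$, applied in $u$ and then, after Minkowski's inequality, in $v$.

\begin{proposition}
\label{prop:schatten}
Let $K$ be the unit ball of $\|\cdot\|_{S_p}$ on the $r\times r$ matrices, and let $m\ge2r^2$.
\begin{enumerate}[(i)]
\item If $2\le p<\infty$, then $N(K)\asymp r^{5/2-1/p}$ and $\rho_m(K)\asymp\min\{1,m/r^{5/2-1/p}\}$.
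\item If $1<p<2$, then $r^{3/2+1/p}/\log r\lesssim N(K)\lesssim r^{3/2+1/p}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Comparison with the Frobenius norm gives $\kappa(K)\le r^{|1/2-1/p|}$. Proposition \ref{prop:upper} then yields the upper bounds on $N(K)$ and the lower bound on $\rho_m(K)$.

Let $p\ge2$. The matrix $b=X/r$ has a single nonzero singular value, equal to one, so $b\in K^\circ$. For $|d|=1$, we apply the Paley--Zygmund inequality to $\langle X,d\rangle^2$ and use \eqref{eq:chaos} with $s=4$. This gives \eqref{eq:spread} with $\beta=1/(2r)$ and $\eta=(3/4)^2/4^4$.

The Gaussian density is bounded by $(2\pi)^{-n/2}\le1/2$. By \eqref{eq:gauss}, the set $\{M\mid\|M\|_{S_\infty}\le4\sqrt r\}$ therefore has volume at least one. It is contained in $4r^{1/2+1/p}K$, so $\vol(K)^{1/n}\ge r^{-1/2-1/p}/4$. By Proposition \ref{prop:volume},
$$\rho_m(K)\lesssim\frac{m\cdot r\cdot r^{1/2+1/p}}{r^4}=\frac{m}{r^{5/2-1/p}}.$$
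Taking $m=N(K)$ completes the proof of (i). The lower bound in (ii) requires a different choice of $a$ in Lemma \ref{lem:dom} and is proved in Appendix \ref{sec:app}.
\end{proof}

\begin{remark}
\label{rem:uncond}
Let $D=\{\pm v_1,\dots,\pm v_n\}$ for a basis, and let $\chi$ be its unconditional constant, that is, the largest norm of an operator that changes the signs of some coordinates. Then
$$1/\chi\le\rho(D)\le2/\chi.$$
For the first inequality, take the maximizer $\sum_it_iv_i$ of $w^Tx$ over $K$ and delete the terms with $t_iw^Tv_i\le0$. The second follows from Lemma \ref{lem:dom}, applied to sign changes in the dual basis. For such sets, upper bounds on $\rho(D)$ are thus equivalent to lower bounds on unconditional constants, as studied in \cite{GL,FKP}. Propositions \ref{prop:sections} and \ref{prop:schatten}(i) show that, for their norms, the obstruction weakens only in proportion to $m/n$ when arbitrary sets of $m$ directions are allowed.
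\end{remark}

\section{Conclusions}
\label{sec:concl}

We examined whether the fixed-direction pattern search of \cite{JLM} survives when projections are taken in a general smooth, strictly convex norm. A finite set of directions always restores convergence. The original count of $2n$ is the least possible, and it is attained precisely by the norms that are orthant-monotonic in some basis. In the worst case the count is of order $n^{3/2}$, and much smaller sets may obtain only a vanishing fraction of the optimal decrease on linear problems. Replacing the Euclidean projection by a rescaling can therefore multiply the size of the poll by a factor of order $\sqrt n$.

We have not determined whether the logarithm in Proposition \ref{prop:schatten}(ii) is needed. It would also be of interest to find the number of directions required by the radial map onto a smooth body that is not centrally symmetric, when the center of the map can be chosen freely.

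\appendix

\section{Proof of the lower bound in Proposition \ref{prop:schatten}(ii)}
\label{sec:app}

\begin{proof}
Let $D$ be a complete set with $m=N(K)\ge2n$ elements, normalized so that $|d|=1$ for all $d\in D$. Set $t=n/(8m)$ and $s=\log(4m)\ge2$.

For a standard Gaussian matrix $G$ and $d\in D$, we have $\Prob(|\langle G,d\rangle|<t)\le t$. The expected number of directions with $|\langle G,d\rangle|<t$ is thus at most $n/8$, and this number exceeds $n/2$ with probability at most $1/4$. In view of \eqref{eq:gauss}, there is a matrix $a$ with $\|a\|_{S_\infty}\le4\sqrt r$ such that
$$D'=\{d\in D\mid|\langle a,d\rangle|<t\}$$
has at most $n/2$ elements. In particular, $\|a\|_*\le4r^{3/2-1/p}$. Let $Q$ be the orthogonal projector, in the space of matrices, onto the orthogonal complement of $D'$.

Take $X=uv^T$ as in \eqref{eq:chaos}. We have $|QX|^2\le|X|^2=n$ and $\E|QX|^2=\operatorname{tr}Q\ge n/2$. Hence $|QX|^2\ge n/4$ with probability at least $1/3$. By \eqref{eq:chaos} and Markov's inequality, for each $d\in D$,
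$$\Prob\big(|\langle X,Qd\rangle|>es\big)\le e^{-s}=\frac1{4m}.$$
Since $1/4<1/3$, we can fix $X$ such that $|QX|^2\ge n/4$ and $|\langle QX,d\rangle|\le es$ for all $d\in D$.

Let $y=tQX/(es)$. Then $\langle y,d\rangle=0$ for $d\in D'$, and $|\langle y,d\rangle|\le t\le|\langle a,d\rangle|$ for $d\in D\setminus D'$. Thus $y\in Y_a$. Moreover, since $\|X\|_{S_p}=r$,
$$\|y\|_*\ge\frac{\langle y,X\rangle}{r}=\frac{t\,|QX|^2}{esr}\ge\frac{r^3}{32\,e\,m\,s}.$$
As $\rho(D)=1$, Lemma \ref{lem:dom} gives $\|y\|_*\le2\|a\|_*\le8r^{3/2-1/p}$. Therefore
$$m\log(4m)\ge\frac{r^{3/2+1/p}}{256\,e}.$$
Finally, $m\le c_1r^{5/2}$ by Proposition \ref{prop:upper}, so $\log(4m)\lesssim\log r$ and the bound follows.
\end{proof}

\end{document}
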